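# A Sharp Filter-Order Threshold for Robust Output-Feedback Policy Iteration of Unknown Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback policy iteration replaces the state of an $n$th-order linear plant by a filter of order $N$ on each input and output channel, usually with $N=n$. This note determines, as $n\to\infty$, how large $N$ must be for the learned optimal controller to be robust. Cost and noise weights are identity matrices, and the poles of the plant's Kalman filter are known only to lie in a compact subset $\Omega$ of the open unit disc. We find an explicit critical ratio $\alpha_c(\Omega)$. If $N/n$ stays below it, every filter fails on some stable plant: the LQG controller has stability margin above $0.8$, but every filter implementation of the optimal state feedback has an exponentially small margin. If $N/n$ stays above it, one explicit filter recovers the LQG margin for all plants in the class. Policy iteration learns that controller from a stabilizing initial gain and noise-free data recorded from rest. When $\Omega$ is a disc and $N/n$ is below an absolute multiple of $\alpha_c$, exponential fragility occurs for every stabilizing state feedback. For delay-line filters we find the exact exponent.

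## I. Introduction

Policy iteration (PI) [1] is a basic tool for learning linear quadratic regulators from data. In its classical form it needs a stabilizing initial policy and a measured state. Discounting or scaling the dynamics removes the first requirement [2], and filtering the inputs and outputs removes the second [3]–[5]. Li and Dong [6] combine the two ideas in an output-feedback stabilizing PI (SPI).

These methods write the state as $\bar Mr$, where $r$ is the filter state, and learn a gain of the form $K\bar M$. In [4]–[6] the filter has order $n$ per channel and freely chosen poles. Li and Dong identify the parameterization matrix $\bar M$ as a main difficulty and remark that its size grows exponentially with $n$. In their third-order example, a state-feedback gain with entries below $1$ becomes an output-feedback gain with entries up to $487$ in modulus. Recent work removes redundant filter states in continuous time [7], [8] and weakens the conditions on the data [9]. Those results address existence and rank. Two questions remain: is the learned controller robust, and how should the filter be chosen?

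Optimal controllers can be fragile [10], single-input pole placement can be ill-conditioned [11], and some plants are statistically hard to learn to control [12], [13]. A lower bound on the number of fixed filters needed for prediction is given in [14]. The closest work on filter design concerns unbiased finite-window estimators [15] and pole selection for rational orthonormal bases [16], [17]. The latter optimizes approximation rates as the number of basis functions grows. Here the reconstruction must be exact and $N$ is proportional to $n$. To our knowledge, no sharp threshold over all choices of filter poles was known in this regime.

The main contributions are as follows.

(1). For every minimal plant we find the smallest parameterization matrix. For one output, $N=n$, and Kalman poles of modulus at most $\rho$, its minimax normalized size is $((1+\rho)/(1-\rho))^n$, up to a factor $O(n/(1-\rho))$ (Theorem 1).

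(2). We prove a sharp threshold in $N/n$ between exponential fragility and recovery of the LQG margin (Theorem 2). The choice $N=n$ lies below the threshold unless $\Omega$ is a single point. Above the threshold, PI on noise-free data from rest learns the robust controller (Theorem 3).

(3). When $\Omega$ is a disc, the lower bound extends to all stabilizing state feedbacks, at the cost of an absolute factor in the threshold (Theorem 4). For delay lines we obtain the exact exponential tradeoff between memory and margin (Theorem 5).

*Notations:* $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. The mean of $f$ over $\mathbb T$ is $\langle f\rangle$, and $\mathcal R(f)=\max_{\mathbb T}|f|/\min_{\mathbb T}|f|$. For a monic Schur polynomial $d$ with roots $\lambda_i$, put
$$d^\#(z)=\prod_i(1-\bar\lambda_iz),\qquad \Theta_d=\frac d{d^\#},\qquad \tau_d(\theta)=\sum_i\frac{1-|\lambda_i|^2}{|e^{\mathrm i\theta}-\lambda_i|^2}.$$
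Thus $\tau_d=|\Theta_d'|$ is the group delay of an all-pass function, and $\langle\tau_d\rangle=\deg d$. The space of strictly proper functions with denominator $d$ is $\mathcal K_d$, and $\mathcal H_d=H^2\ominus\Theta_dH^2=\Theta_d\mathcal K_d$. For $0<\rho<1$, write $\kappa=(1+\rho)/(1-\rho)$.

## II. Problem and Preliminaries

### A. Problem Formulation

Consider the real system
$$x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad y(k)=Cx(k)+v(k),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $w,v$ are disturbances.

**Assumption 1.** The realization $(A,B,C)$ is minimal.

Let $\Lambda$ be a real monic Schur polynomial of degree $N\ge n$. The filter is
$$r(k+1)=(I_{m+p}\otimes F)r(k)+\mathrm{col}(u(k),y(k))\otimes g,\tag{2}$$
with $\det(zI-F)=\Lambda$ and $FF^\top+gg^\top=I_N$. The last condition only normalizes the filter coordinates. For $N=n$, (2) is the filter of [6].

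A matrix $\bar K$ *implements* $K$ if $\bar Kr(k)=Kx(k)$ along every undisturbed trajectory with $x(0)=0$ and $r(0)=0$. A *parameterization matrix* $\bar M$ is one that implements $I_n$. The gain $K\bar M$ then implements $K$.

If $\bar K$ implements a stabilizing $K$, then $u=-\bar Kr$ stabilizes (1)–(2). Indeed, this law agrees with $u=-Kx$ on the reachable subspace, and feedback does not affect the quotient by that subspace. Let $\gamma(\bar K)$ be the closed-loop $H_\infty$ norm from $(w,v)$ to $(u+w,Cx)$. Then $1/\gamma$ is the normalized coprime-factor stability margin [18].

Let $P\succ0$ and $K^\star$ be the Riccati solution and optimal gain for the cost $\sum(|y|^2+|u|^2)$. Let $\Sigma\succ0$ and $L$ be the steady-state Kalman prediction covariance and gain when $(w,v)$ is white with identity covariance. Put
$$A_L=A-LC,\qquad d(z)=\det(zI-A_L).$$
We call $d$ the Kalman polynomial. Let $\gamma_{\rm LQG}$ be the value of $\gamma$ when $K^\star$ is applied to the Kalman prediction of the state.

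**Assumption 2.** The roots of $d$ lie in a known compact set $\Omega\subset\mathbb D$ that is symmetric about the real axis and contains a real point.

Define the worst-case loss of margin
$$\Pi_n(\Lambda,\Omega)=\sup_{(A,B,C)}\ \inf_{\bar K\text{ implements }K^\star}\ \frac{\gamma(\bar K)}{\gamma_{\rm LQG}}.\tag{3}$$
The supremum is over all plants of order $n$, with any $m$ and $p$, that satisfy Assumptions 1–2.

**Problem 1.** *Find the smallest ratio $N/n$ for which a filter depending only on $\Omega$ and $N$ keeps $\Pi_n$ bounded as $n\to\infty$, and learn the corresponding controller from input-output data.*

### B. Preliminaries on Kalman Filtering and Interpolation

Put $S=I+C\Sigma C^\top$ and $R_e=I+B^\top PB$. Let $O\succ0$ solve $O=A_L^\top OA_L+C^\top S^{-1}C$. The following identities belong to the standard theory of normalized coprime factors.

**Lemma 1.** $O^{-1}=\Sigma+P^{-1}$ and $K^\star=B^\top OA_L(I+\Sigma P)$.

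*Proof.* With $A_K=A-BK^\star$, the Riccati equations give $K^\star=B^\top PA_K$ and
$$A=(I+BB^\top P)A_K=A_L(I+\Sigma C^\top C),$$
$$P=C^\top C+A^\top PA_K,\qquad \Sigma=BB^\top+A_L\Sigma A^\top.$$
Hence $A_L(I+\Sigma P)=A+(\Sigma-BB^\top)PA_K=(I+\Sigma P)A_K$. The matrix $O'=P(I+\Sigma P)^{-1}$ therefore satisfies $O'A_L=PA_K(I+\Sigma P)^{-1}$, and
$$A_L^\top O'A_L+C^\top S^{-1}C=(I+C^\top C\Sigma)^{-1}(P+C^\top C\Sigma P)(I+\Sigma P)^{-1}=O'.$$
Thus $O=O'$, and both identities follow. $\Box$

Define
$$E=(zI-A_L)^{-1}[B\ \ L],\qquad W=S^{-1/2}([0\ \ I]-CE).$$
These map $\mathrm{col}(-w,v)$ to the Kalman prediction error and the normalized innovation. The innovations are white, and the error is orthogonal to past innovations [19]. Hence, for every stable strictly proper $J$,
$$\langle EE^*\rangle=\Sigma,\qquad WW^*=I\ \text{on }\mathbb T,\qquad \langle E(JW)^*\rangle=0.\tag{4}$$

Put $\phi=(zI-F)^{-1}g$, $\Phi=I_{m+p}\otimes\phi$ and $\psi=\Theta_\Lambda\phi$. The entries of $\phi$ are an orthonormal basis of $\mathcal K_\Lambda$. The Christoffel–Darboux formula [17] states that
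$$(1-z\zeta)\psi(z)^\top\psi(\zeta)=1-\Theta_\Lambda(z)\Theta_\Lambda(\zeta),\qquad |\phi|^2=\tau_\Lambda\ \text{on }\mathbb T.\tag{5}$$

If $\bar K$ implements $K$, superposition gives
$$u+w=-Kx+([I\ \ 0]+\bar K\Phi)\,\mathrm{col}(w,-v).\tag{6}$$
For $K=K^\star$, the transfer matrix $G$ from the last term of (6) to $(u+w,Cx)$ satisfies $G^*G=R_e$ on $\mathbb T$. Therefore
$$\gamma(\bar K)=\|R_e^{1/2}([I\ \ 0]+\bar K\Phi)\|_\infty,\qquad \gamma_{\rm LQG}=\|R_e^{1/2}([I\ \ 0]+K^\star E)\|_\infty.\tag{7}$$

Finally, define
$$s(\Lambda,d)=\min\{\|f\|_\infty:\ \Theta_\Lambda-f\in\Theta_dH^\infty\},\qquad \Gamma(\Lambda,d)=(1-s^2)^{-1/2}.$$
The minimum is attained by a constant multiple of a finite Blaschke product [20]. The matrix $T=O^{1/2}A_LO^{-1/2}$ is a contraction with $d(T)=0$, so von Neumann's inequality gives
$$\|\Theta_\Lambda(T)\|\le s.\tag{8}$$

If $p=1$, then $T^\top T+c^\top c=I$ for a row vector $c$. The map $x\mapsto f_x=c(I-zT)^{-1}x$ is unitary onto $\mathcal H_d$ and carries $T$ to the backward shift. In this case Sarason's theorem [20] gives equality in (8), and
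$$|x|^2-|\Theta_\Lambda(T)x|^2=\|\mathsf P_\Lambda f_x\|_2^2,\tag{9}$$
where $\mathsf P_\Lambda$ is the orthogonal projection onto $\mathcal H_\Lambda$.

## III. Filter Order and Robustness of Output-Feedback PI

This section reduces both reconstruction and robustness to the scalar $\Gamma$, and then determines when $\Gamma$ can be kept small.

### A. State Reconstruction with the Smallest Parameterization Matrix

**Lemma 2.** Under Assumption 1, write $\Theta=\Theta_\Lambda(A_L)$. Then $O-\Theta^\top O\Theta\succ0$. Put
$$\Delta=\Theta(O-\Theta^\top O\Theta)^{-1}\Theta^\top.$$
Every $\bar K$ that implements $K$ satisfies
$$\bar K\bar K^\top\succeq K(\Sigma+\Delta)K^\top.\tag{10}$$
Exactly one parameterization matrix $\bar M_\circ$ attains equality. It satisfies $\bar M_\circ\Phi=E+\mathsf J_\circ(\phi\otimes I_p)W$ for a constant matrix with $\mathsf J_\circ\mathsf J_\circ^\top=\Delta$. The filter states reachable from rest form a space of dimension $n+mN$.

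*Proof.* Write $\bar K\Phi=[H_u\ \ H_y]$ and $Z=(K-H_yC)(zI-A)^{-1}$. Then $\bar K$ implements $K$ exactly when $H_u=ZB$. In that case $\Lambda Z[zI-A\ \ B]$ is polynomial. By controllability, $[zI-A\ \ B]$ has a polynomial right inverse, so $Z$ has entries in $\mathcal K_\Lambda$. So does $J=(H_y-ZL)S^{1/2}$, and
$$Z(zI-A_L)=K-JS^{-1/2}C,\qquad \bar K\Phi=Z[B\ \ L]+[0\ \ JS^{-1/2}]=KE+JW.\tag{11}$$
Conversely, any $Z,J$ with entries in $\mathcal K_\Lambda$ that satisfy the first equation define an implementation through the second.

Write $J=\mathsf J(\phi\otimes I_p)$. Multiply the first equation by $\Lambda$ and apply the matrix remainder theorem at $z=A_L$. Since $\Lambda^\#(A_L)$ is invertible, a suitable $Z$ exists exactly when
$$\mathsf J\mathsf O=K\Theta,\qquad \mathsf O=\mathrm{col}_i\big(S^{-1/2}C\psi_i(A_L)\big).$$
Observability and $N\ge n$ imply that $\mathsf O$ has rank $n$. Replacing $z^i\zeta^j$ by $(A_L^\top)^iOA_L^j$ in (5) gives $\mathsf O^\top\mathsf O=O-\Theta^\top O\Theta$.

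The solutions are thus $\mathsf J=K\Theta\mathsf O^++\mathsf J'$ with $\mathsf J'\mathsf O=0$, where $\mathsf O^+$ is the pseudoinverse. By (4) and (11),
$$\bar K\bar K^\top=K\Sigma K^\top+K\Delta K^\top+\mathsf J'\mathsf J'^\top.$$
This proves (10) and the statements about $\bar M_\circ$. The rows that implement $0$ form a space of dimension $pN-n$, which gives the last claim. $\Box$

Lemma 2 extends the unbiased finite-window estimator of [15] to arbitrary filter poles. Its rank argument, applied to a single-output pair $(T,c)$, also shows that $s<1$.

**Lemma 3.** Let $d$ and $\Lambda$ be real monic Schur polynomials of degrees $n\le N$, with roots $\lambda_i$ and $\mu_j$.

(i). Let $h$ be analytic near $\overline{\mathbb D}$. If $\operatorname{Re}h\ge0$ on $\mathbb D$, or if $N=n$, then
$$\sum_i\operatorname{Re}h(\lambda_i)-\sum_j\operatorname{Re}h(\mu_j)\le\langle|\operatorname{Re}zh'|\rangle\ln(2\Gamma)+\frac\pi2\langle|\operatorname{Im}zh'|\rangle.\tag{12}$$

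(ii). If $\tilde d$ is a monic Schur multiple of $d$ of degree $N$, possibly complex, then $\Gamma\le\mathcal R(\tilde d/\Lambda)$.

(iii). If $\max_i|\lambda_i|<\varrho<1$, then $s\le\frac\varrho{1-\varrho}\max_{|z|=\varrho}|\Theta_\Lambda/\Theta_d|$.

*Proof.* Proof of (i). Let $f$ attain $s$. By Rouché's theorem, $\Theta_\Lambda-f$ has exactly $N$ zeros $\tilde\lambda_j$ in $\mathbb D$, and they include the $\lambda_i$. The argument principle and integration by parts give
$$\sum_jh(\tilde\lambda_j)-\sum_jh(\mu_j)=-\big\langle zh'\ln(1-f/\Theta_\Lambda)\big\rangle.$$
The imaginary part of the logarithm has modulus below $\pi/2$. Its real part lies in an interval of half-length $\frac12\ln\frac{1+s}{1-s}\le\ln(2\Gamma)$. We may subtract the midpoint of that interval, because $\langle zh'\rangle=0$. Taking real parts and discarding the $N-n$ extra zeros proves (12).

Proof of (ii). Put $k=\tilde d^\#/\Lambda^\#$. For $f\in\mathcal H_d$ we have $kf\in\mathcal H_\Lambda$. Multiplication by $k$ preserves $\Theta_\Lambda H^2$, so $kf=\mathsf P_\Lambda(k\mathsf P_\Lambda f)$. Hence $\|f\|_2\le\mathcal R(k)\|\mathsf P_\Lambda f\|_2$, and (9) gives the claim.

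Proof of (iii). Let $f_-$ be the part of the Laurent series of $\Theta_\Lambda/\Theta_d$ on $\mathbb T$ with negative powers. Then $\Theta_df_-$ is admissible in the definition of $s$. Bound each coefficient of $f_-$ by Cauchy's estimate on $|z|=\varrho$ and sum. $\Box$

For $\xi,\xi'\in\mathbb T$ and $0<\varrho<1$, consider the test function
$$h_{\xi,\xi'}(z)=\ln(1-\varrho\bar\xi z)-\ln(1-\varrho\bar\xi'z).$$
Here $\operatorname{Re}zh'$ is half the difference of two Poisson kernels. Also, $\operatorname{Im}zh'=-\frac{d}{d\theta}\operatorname{Re}h$, and the real part of each logarithm has total variation $2\ln\frac{1+\varrho}{1-\varrho}$. The right side of (12) is therefore at most
$$\ln(2\Gamma)+\ln\frac{1+\varrho}{1-\varrho}.\tag{13}$$

**Theorem 1.** Let Assumption 1 hold with $p=1$ and $N=n$. Then $\bar M$ is unique, and
$$\Gamma^2-1\le\|O^{1/2}\bar M\|^2\le\Gamma^2.$$

(i). If all roots of $d$ and $\Lambda$ have modulus at most $\rho$, then
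$$\frac{1-\rho}{44n}\,\mathcal R(d/\Lambda)\le\Gamma\le\mathcal R(d/\Lambda).$$

(ii). For every $\Lambda$, one of $d=(z\pm\rho)^n$ gives $\Gamma\ge\frac{1-\rho}{44n}\kappa^n$. For $\Lambda=z^n$, every $d$ with roots of modulus at most $\rho$ gives $\Gamma\le\kappa^n$.

*Proof.* By Lemma 2 all filter states are reachable, so $\bar M=\bar M_\circ$. Equality in (8) gives $\|O^{1/2}\Delta O^{1/2}\|=\Gamma^2-1$, and Lemma 1 gives $O^{1/2}\Sigma O^{1/2}\preceq I$. This proves the first statement. The upper bounds in (i) and (ii) follow from Lemma 3(ii).

For (i), let $\xi$ and $\xi'$ maximize and minimize $|d/\Lambda|$, and take $1-\varrho=(1-\rho)/(4n)$. The left side of (12) for $h_{\xi,\xi'}$ consists of $4n$ logarithms. Each is within $1/(4n)$ of its value at $\varrho=1$. Thus (13) gives
$$\ln\mathcal R(d/\Lambda)-1\le\ln\frac{16n\Gamma}{1-\rho}.$$

For (ii), one of $h_{-1,1}$ and $h_{1,-1}=-h_{-1,1}$ has $\sum_j\operatorname{Re}h(\mu_j)\le0$. Use it with $d=(z-\rho)^n$ or $d=(z+\rho)^n$, respectively, and the same $\varrho$. $\Box$

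**Remark 1.** Since $O\preceq\Sigma^{-1}$ and $O\preceq P$, these lower bounds also apply to the noise gain $\|\Sigma^{-1/2}\bar M\|$ and to $\|\bar M^\top P\bar M\|^{1/2}$. The remark in [6] about exponential size is therefore true of the norm of $\bar M$. For $\Lambda=z^n$, maximizing $s$ is Pták's extremal problem [21]. Comparing the phases of two inner functions, as Lemma 3 does, is a classical idea in the theory of Toeplitz kernels [22].

### B. Filter Design and Robustness Analysis

A large $\bar M$ is harmful only if the gain uses its large directions. The next lemma shows that $K^\star$ can do so.

**Lemma 4.** (i). Under Assumption 1,
$$\left|\frac{\gamma(K^\star\bar M_\circ)}{\gamma_{\rm LQG}}-1\right|\le\|\tau_\Lambda\|_\infty^{1/2}\,s\,\Gamma.$$

(ii). Let $d$ be a real monic Schur polynomial of degree $n\le N$ with $s(z\Lambda,d)\ge3/4$. Then some minimal, stable plant with $m=p=1$ and Kalman polynomial $d$ has $\gamma_{\rm LQG}<1.2$, while every $\bar K$ implementing $K^\star$ satisfies
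$$\gamma(\bar K)\ge\|\bar K\|\ge\frac{\Gamma(z\Lambda,d)}{6\|\tau_d\|_\infty^{1/2}}.$$

*Proof.* Proof of (i). We have $K^{\star\top}K^\star\preceq P$. Lemma 1, (4) and (7) then give
$$R_e^{1/2}K^\star O^{-1}K^{\star\top}R_e^{1/2}\preceq R_e^{1/2}(I+K^\star\Sigma K^{\star\top})R_e^{1/2}\preceq\gamma_{\rm LQG}^2I.$$
By (8), $\Delta\preceq s^2\Gamma^2O^{-1}$, so $\|R_e^{1/2}K^\star\mathsf J_\circ\|\le s\Gamma\gamma_{\rm LQG}$. The two functions in (7) differ by $R_e^{1/2}K^\star\mathsf J_\circ(\phi\otimes I_p)W$. Now use (4) and (5).

Proof of (ii). Take a real pair $(T,c)$ with characteristic polynomial $d$ and $T^\top T+c^\top c=I$. Write $\Theta=\Theta_\Lambda(T)$, and choose a unit vector $x_0$ with $|T\Theta x_0|=s(z\Lambda,d)$. Since $T$ is cyclic, there is a vector $b$ such that $(T,b)$ is controllable and
$$|b|=\tfrac13\|\tau_d\|_\infty^{-1/2},\qquad b^\top T\Theta x_0\ge\tfrac58|b|.$$

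Write $c(zI-T)^{-1}b=\beta/d$, where $\beta$ and $d$ are coprime. By (5), $|\beta/d|\le1/3$ on $\mathbb T$. The Fejér–Riesz theorem gives a real Schur polynomial $a$ of degree $n$, with positive leading coefficient, such that $|a|^2+|\beta|^2=|d|^2$ on $\mathbb T$. A common root of $a$ and $\beta$ would be a root of $dd^\#$ in $\mathbb D$, and hence of $d$. So the plant $\beta/a$ is stable, has order $n$, and satisfies $\|\beta/a\|_\infty^2\le1/8$.

For this plant, $W$ is a positive multiple of $[-\beta\ \ a]/\det(zI-A_L)$. The identity $WW^*=1$ forces $\det(zI-A_L)=d$ and $W=[-\beta\ \ a]/d$. We may therefore choose coordinates in which $A_L=T$, $B=b$, $S^{-1/2}C=c$ and $O=I$.

The open-loop Gramians dominate $\Sigma$ and $P$, and the Hankel norm is at most the $H_\infty$ norm. Hence the eigenvalues of $\Sigma P$ are at most $1/8$. Lemma 1 now gives
$$I\preceq P\preceq\tfrac98I,\qquad\Sigma\preceq\tfrac19I,\qquad K^\star=b^\top TP.$$
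It follows that $R_e\le9/8$ and $\|K^\star E\|_2\le\frac38|b|$. The entries of $K^\star E$ lie in $\mathcal K_d$, so (5) gives $\|K^\star E\|_\infty\le1/8$. Thus $\gamma_{\rm LQG}\le(9/8)^{3/2}<1.2$.

Finally, $K^\star\Theta x_0\ge(\frac58-\frac18)|b|$ and $|\Theta x_0|\ge s(z\Lambda,d)$. By (7), (10) and the Cauchy–Schwarz inequality,
$$\gamma(\bar K)^2\ge\|\bar K\|^2\ge K^\star\Delta K^{\star\top}\ge\frac{(K^\star\Theta x_0)^2}{1-|\Theta x_0|^2}\ge\frac{|b|^2}4\,\Gamma(z\Lambda,d)^2.\qquad\Box$$

Define the group-delay envelope of $\Omega$ and its mean by
$$\tau_\Omega(\theta)=\frac12\max_{\lambda\in\Omega}\tau_{(z-\lambda)(z-\bar\lambda)}(\theta),\qquad \alpha_c(\Omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\tau_\Omega(\theta)\,d\theta.\tag{14}$$
The function $\tau_\Omega$ is continuous, positive and even. Assumption 2 implies $\tau_d\le n\tau_\Omega$.

For $0<\varrho<1$, define a filter by
$$\Lambda_{N,\varrho}(z)=\prod_{j=1}^N(z-\varrho e^{\mathrm i\theta_j}),\qquad \frac1{2\pi\alpha_c}\int_{-\pi}^{\theta_j}\tau_\Omega\,d\theta=\frac{j-1/2}N.\tag{15}$$
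This polynomial is real by symmetry.

**Theorem 2.** Fix $\Omega$ as in Assumption 2 and $\alpha\ge1$ with $\alpha\ne\alpha_c(\Omega)$. There are $c_1>0$ and $n_0$, depending only on $\alpha$ and $\Omega$, such that the following hold for $n\ge n_0$.

(i). If $\alpha<\alpha_c$, then every filter with $n\le N\le\alpha n$ has $\Pi_n(\Lambda,\Omega)\ge e^{c_1n}$. This ratio is reached on a stable plant with $m=p=1$ and $\gamma_{\rm LQG}<1.2$ (*Fragility*).

(ii). If $\alpha>\alpha_c$, there is $\varrho=\varrho(\alpha,\Omega)$ such that, for every $N\ge\alpha n$, the filter (15) gives
$$\left|\gamma(K^\star\bar M_\circ)/\gamma_{\rm LQG}-1\right|\le e^{-c_1N}$$
for all plants of order $n$ satisfying Assumptions 1–2, with any $m$ and $p$ (*Recovery*).

*Proof.* Proof of (i). By compactness, there are $\lambda_1,\dots,\lambda_l\in\Omega$ whose envelope has mean greater than $\alpha$. Partition $\mathbb T$ into $l$ symmetric sets according to which $\lambda_j$ attains that envelope.

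Take Fejér means of the indicator functions, of one sufficiently high order. They are the real parts on $\mathbb T$ of real polynomials $h_j$. For some $\epsilon>0$, the Poisson formula gives
$$\operatorname{Re}h_j\ge0\ \text{ and }\ \sum_j\operatorname{Re}h_j=1\ \text{ on }\mathbb D,\qquad\sum_j\operatorname{Re}h_j(\lambda_j)\ge\alpha+\epsilon.$$
These choices do not depend on $n$ or $\Lambda$.

Let $d_j=[(z-\lambda_j)(z-\bar\lambda_j)]^{\lfloor n/2\rfloor}$, with one more real root in $\Omega$ when $n$ is odd. Apply (12) to $(z\Lambda,d_j,h_j)$ and sum over $j$:
$$(n-1)(\alpha+\epsilon)-(N+1)\le C_1\max_j\ln\big(2\Gamma(z\Lambda,d_j)\big)+C_2.$$
Here $C_1$ and $C_2$ depend only on the $h_j$. The left side is at least $\epsilon n-O(1)$, so some $\Gamma(z\Lambda,d_j)$ is exponentially large. Since $\|\tau_{d_j}\|_\infty=O(n)$, Lemma 4(ii) proves the claim.

Proof of (ii). Let $\tau^\varrho$ be the Poisson integral of $\tau_\Omega$ at radius $\varrho$. Choose $\varrho>\max_\Omega|\lambda|$ so close to $1$ that $\tau^\varrho/\alpha_c>\tau_\Omega/\alpha$ everywhere. For the filter (15), $\tau_\Lambda/N\to\tau^\varrho/\alpha_c$ uniformly. Hence there is $\epsilon>0$ such that
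$$\tau_\Lambda-\tau_d\ge2\epsilon N$$
for all large $N$ and all admissible $d$.

All roots of $\Lambda$ and $d$ have modulus at most $\varrho$. Expanding each Blaschke factor at the unit circle gives, uniformly,
$$\ln\left|(\Theta_\Lambda/\Theta_d)(e^{-\delta+\mathrm i\theta})\right|=-\delta(\tau_\Lambda-\tau_d)(\theta)+O(N\delta^2).$$
For a small fixed $\delta>0$, this is at most $-\delta\epsilon N$. Lemma 3(iii) gives $s=O(e^{-\delta\epsilon N})$. Since $\|\tau_\Lambda\|_\infty=O(N)$, Lemma 4(i) completes the proof. $\Box$

**Remark 2.** Each function $\frac12\tau_{(z-\lambda)(z-\bar\lambda)}$ has mean $1$ and determines the pair $\{\lambda,\bar\lambda\}$. Hence $\alpha_c>1$ unless $\Omega$ is a single point, and $N=n$ falls under part (i). That part also covers any stable linear filter with a minimal polynomial of degree $N$, because its transfer functions lie in $\mathcal K_\Lambda$.

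It remains to learn $K^\star\bar M_\circ$. For $N>n$, noise-free data fill only a subspace of the filter state space. They do not determine the gain outside that subspace, yet disturbances drive the filter there. The subspace reduction below is in the spirit of [7], and the evaluation step is that of [23]. The robustness guarantee comes from extending the learned gain orthogonally in the coordinates of (2).

**Assumption 3.** The data are undisturbed, $x(0)=0$ and $r(0)=0$. The vectors $\mathrm{col}(r(k),u(k))$, $0\le k<k_s$, have rank $n+m(N+1)$.

> **Algorithm 1: Output-feedback PI with minimum-norm extension**
>
> 1. Run (2) with the filter (15), and collect data satisfying Assumption 3.
> 2. Let the columns of $V$ be an orthonormal basis of the span of the recorded $r(k)$. Put $\hat r=V^\top r$.
> 3. Take a stabilizing gain $K^0$ for the $\hat r$-dynamics.
> 4. For $j=0,1,\dots$, put $\mathsf z_k=\mathrm{col}(\hat r(k),u(k))$ and $\mathsf z_k^+=\mathrm{col}(\hat r(k+1),-K^j\hat r(k+1))$. Find the symmetric matrix $H$ such that, for all $k,l<k_s$,
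> $$\mathsf z_k^\top H\mathsf z_l=y(k)^\top y(l)+u(k)^\top u(l)+\mathsf z_k^{+\top}H\mathsf z_l^+.$$
> Set $K^{j+1}=H_{uu}^{-1}H_{u\hat r}$ and $\bar K^{j+1}=K^{j+1}V^\top$.

Step 3 is a state-feedback problem of the kind addressed by SPI. Under Assumption 3 it can always be solved from the same data [24].

**Theorem 3.** Under Assumptions 1 and 3, Algorithm 1 gives $\bar K^j\to K^\star\bar M_\circ$. In the setting of Theorem 2(ii), the limit controller therefore has the margin stated there.

*Proof.* By Lemma 2, the range of $V$ is the whole reachable space of the filter. Thus $\hat r$ is the state of a controllable linear system with $x=\bar M_\circ V\hat r$. This system is detectable, because $u=0$ and $y=0$ imply $r\to0$. Its optimal gain is $K^\star\bar M_\circ V$.

The vectors $\mathsf z_k$ span their space, so Step 4 is exact policy evaluation and improvement. PI from a stabilizing gain converges to the optimal gain for a stabilizable and detectable system [1], [25]. Hence $\bar K^j\to K^\star\bar M_\circ VV^\top$.

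The matrix $\bar M_\circ VV^\top$ is a parameterization matrix whose Gram matrix is at most $\bar M_\circ\bar M_\circ^\top$. By Lemma 2, it equals $\bar M_\circ$. $\Box$

### C. Analysis for Arbitrary Stabilizing Policies

SPI stops at a stabilizing gain that need not be optimal. The next result covers every such gain.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. For each $\rho\in(0,1)$ there are $c_2>0$ and $n_0$ such that, for every even $n\ge n_0$ and every filter with $n\le N\le c_0\kappa n$, some minimal plant of order $n$ with $m=p=1$ satisfies:

(i). Its Kalman poles have modulus at most $\rho$, and a strictly proper stabilizing controller achieves $\gamma<44$.

(ii). Every $\bar K$ that implements any stabilizing $K$ has $\gamma(\bar K)\ge e^{c_2n}$.

*Proof.* *Step 1: the plants.* Fix $\lambda$ with $|\lambda|=\rho$. Let $D$ be monic of degree $n/2$, with one or two roots at $0$ and the others divided equally between $\lambda$ and $\bar\lambda$. Put $q=1/z$ and $\vartheta=\Theta_D(q)$, and consider
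$$\frac\beta a=\frac{D^\#(D+3D^\#)}{D(D-3D^\#)}=\frac{\vartheta(1+3\vartheta)}{1-3\vartheta}.$$
This fraction is coprime and strictly proper. On $\mathbb T$ we have $|a|^2+|\beta|^2=20|D|^4$, so $d=D^2$. The identity
$$(1+3\vartheta+\tfrac92\vartheta^2)(1-3\vartheta)+\tfrac92\vartheta\cdot\vartheta(1+3\vartheta)=1$$
gives a strictly proper stabilizing controller with $\gamma^2\le20(8.5^2+4.5^2)<44^2$. This proves (i).

Let $\bar K$ implement a stabilizing $K$, and write $[1\ \ 0]+\bar K\Phi=[X\ \ Y]/\Lambda$. Then $Xa+Y\beta=\Lambda\chi$, where $\chi=\det(zI-A+BK)$. Factor $|X|^2+|Y|^2=k_0^2|\Xi|^2$ on $\mathbb T$, with $k_0>0$ and $\Xi$ real, monic and Schur of degree $N$. By (6) and the Cauchy–Schwarz inequality,
$$1\le\sqrt{20}\,k_0\left|\frac{d\,\Xi}{\Lambda\chi}\right|\le\gamma\quad\text{on }\mathbb T.$$
For $j\ne0$, the $j$th Fourier coefficient of $\tau_d$ is $-2|j|$ times that of $\ln|d|$, and likewise for the other three polynomials. Also, $\langle\tau_\chi\rangle=n$. So every trigonometric polynomial $\varphi$ with $0\le\varphi\le1$ satisfies
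$$\langle\varphi\tau_d\rangle+\langle\varphi\tau_\Xi\rangle\le\langle\varphi\tau_\Lambda\rangle+n+C_\varphi\ln\gamma.\tag{16}$$

*Step 2: the controller needs group delay of its own.* We show that an absolute constant $\eta\in(0,1/4]$ satisfies
$$\langle\varphi\tau_\Xi\rangle\ge4\eta\langle\varphi\tau_d\rangle-O(1)\tag{17}$$
for large $n$, with an error depending only on $\rho$ and $\varphi$.

Put $\mathbf p(t)=\mathrm{col}(1-3t,\ t(1+3t))/\sqrt{20}$. For every complex unit row $\mathbf c$, the polynomial $\mathbf c\mathbf p(t)$ has a root with $0<|t|<1$. If the first entry of $\mathbf c$ vanishes, take $t=-1/3$. Otherwise its reversal is proportional to $z^2+(k-3)z+3k$ for some $k\in\mathbb C$. This has a root outside $\overline{\mathbb D}$, because $|3k|\le1$ implies $|k-3|>2$.

By Rouché's theorem and compactness of the unit sphere, there are $\delta\in(0,1]$ and a compact set $\mathcal Q\subset\{\operatorname{Re}\omega>0\}$ with the following property. Any analytic function on that half-plane which is within $\delta$ of some $\mathbf c\mathbf p(e^{-\omega})$ on $\mathcal Q$ has a zero. Fix $\ell\ge4$ so that $[-\mathrm i\ell,\mathrm i\ell]$ has harmonic measure greater than $1-\delta/8$ at every point of $\mathcal Q$. Set $\eta=\delta/(64\pi\ell)$.

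Now let $\mathbf c(q)$ be $[X\ \ Y]/(k_0\Xi)$ evaluated at $z=1/q$. It is analytic on $\overline{\mathbb D}$ and has unit norm on $\mathbb T$. The product $\mathbf c(q)\mathbf p(\vartheta(q))$ has no zero in $\mathbb D$, because $\Lambda\chi$ is Schur. The rational Bernstein inequality [26] states that $|f'|\le\tau_\Xi\|f\|_\infty$ on $\mathbb T$ whenever $\Xi^\#f$ is a polynomial of degree at most $N$. Hence $|\mathbf c'|\le\tau_\Xi$ on $\mathbb T$.

For each of the $n/2$ points $\zeta\in\mathbb T$ with $\vartheta(\zeta)=1$, put $\tau=|\vartheta'(\zeta)|$ and $q(\omega)=\zeta e^{-\omega/\tau}$. Let $I_\zeta$ be the arc of half-width $\ell/\tau$ about $\zeta$. Since $\tau\ge n/(2\kappa)$ and $(\ln\vartheta)''=O(n)$ near $\mathbb T$, we have $\vartheta(q(\omega))=e^{-\omega}+O(1/n)$ on $\mathcal Q$.

Suppose that $\int_{I_\zeta}\tau_\Xi\,d\theta\le\delta/4$. Then $|\mathbf c-\mathbf c(\zeta)|\le\delta/4$ on $I_\zeta$. For large $n$, the Poisson formula gives $|\mathbf c(q(\omega))-\mathbf c(\zeta)|\le\delta/2$ on $\mathcal Q$. This forces a zero of $\mathbf c\,\mathbf p(\vartheta)$ in $\mathbb D$, a contradiction. Every such integral therefore exceeds $\delta/4$.

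Consecutive points $\zeta$ bound arcs of length $O(1/n)$, each of unit mass for $\tau_D\,d\theta/2\pi$. For large $n$, no point lies in more than $\ell/\pi+2\le\ell$ of the arcs $I_\zeta$. Thus
$$\langle\varphi\tau_\Xi\rangle\ge\frac\delta{8\pi\ell}\sum_\zeta\min_{I_\zeta}\varphi\ge\frac\delta{8\pi\ell}\langle\varphi\tau_D\rangle-O(1).$$
This is (17), since $\tau_d=2\tau_D$.

*Step 3: the choice of $\lambda$.* Put $c_0=\eta^2/2$ and $l=\lfloor\eta\kappa\rfloor$. The hypothesis $n\le N\le c_0\kappa n$ gives $l\ge\eta\kappa/2$ and $N/l\le\eta n$.

Divide $(0,\pi)$ into $l$ equal arcs with midpoints $\theta_j$, and put $\lambda_j=\rho e^{\mathrm i\theta_j}$. The Poisson kernel of $\lambda_j$ has mass at most $8l/(\pi^2\kappa)<\eta$ outside the $j$th arc. Fejér means of the indicators of the symmetrized arcs give even trigonometric polynomials $\varphi_j\ge0$ with
$$\sum_j\varphi_j=1,\qquad\langle\varphi_j\tau_{z-\lambda_j}\rangle\ge1-\eta.$$

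Some $j$ has $\langle\varphi_j\tau_\Lambda\rangle\le\eta n$. Take $\lambda=\lambda_j$. Then (16) and (17) give
$$C_{\varphi_j}\ln\gamma\ge\big[(1+4\eta)(1-\eta)-1-\eta\big]n-O(1)\ge\eta n-O(1).\qquad\Box$$

**Remark 3.** The constant $c_0$ is small, so Theorem 4 has content only for $\rho$ near $1$. All lower bounds in this note concern gains that implement a state feedback, which is the form sought in [3]–[6]. A gain of another form can realize the LQG transfer function already with $N=n$, but it is generally not optimal for the noise-free cost that PI minimizes.

## IV. Analytical Examples

**Real poles.** Let $\Omega=[\lambda_1,\lambda_2]\subset(-1,1)$. With $\omega=\tan(\theta/2)$, the Poisson measure of a real $\lambda$ becomes
$$\frac{t\,d\omega}{\pi(t^2+\omega^2)},\qquad t=\frac{1-\lambda}{1+\lambda}.$$
The density is maximized by the admissible $t$ nearest to $|\omega|$. The two outer frequency ranges each contribute $1/2$, and the middle range has density $1/(2\pi|\omega|)$. Hence
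$$\alpha_c=1+\frac1\pi\ln\frac{(1+\lambda_2)(1-\lambda_1)}{(1-\lambda_2)(1+\lambda_1)}.\tag{18}$$
Each decade of uncertainty in the time scale $1/t$ costs about $0.73n$ further filter states per channel.

**A disc.** For $\Omega=\{|\lambda|\le\rho\}$, (14) gives $\kappa/2\le\alpha_c\le\kappa$. Theorems 2 and 4 therefore agree up to an absolute factor.

**Delay lines.** The filter $\Lambda=z^N$ stores past samples, as in [3]. Its group delay is constant, and its threshold is $\kappa$. The same number marks the transition in the Fourier coefficients of powers of a Blaschke factor [27]. Below it, the loss has an explicit exponent.

**Theorem 5.** Let $\Omega$ be as in Assumption 2, with $\rho\in\Omega\subset\{|\lambda|\le\rho\}$. If $N/n\to\alpha\in(1,\kappa)$, then
$$\lim_{n\to\infty}\frac1n\ln\Pi_n(z^N,\Omega)=\operatorname{artanh}(\alpha\sigma)-\alpha\operatorname{artanh}\sigma,\qquad\sigma=\frac1\alpha\sqrt{\frac{\kappa^2-\alpha^2}{\kappa^2-1}}.$$

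*Proof.* Call the right side $\mathcal E$. Define $t>0$ by $1+t^2=\alpha^2(\kappa^{-2}+t^2)$, and let $\mathcal A=\{e^{\mathrm i\theta}:|\tan(\theta/2)|\ge t\}$. Let $\mathcal G(z,\lambda)$ and $\nu_\lambda$ be the Green function and harmonic measure of the complement of $\mathcal A$ in the Riemann sphere. The balayage formula [28] states that
$$\int\ln|z-\xi|\,d\nu_\lambda(\xi)=\ln|z-\lambda|+\mathcal G(z,\lambda)-\mathcal G(\infty,\lambda).\tag{19}$$

The function $\Psi(z)=\big[(\frac{1-z}{1+z})^2+t^2\big]^{1/2}$ maps this complement two-to-one onto the right half-plane. It satisfies $\Psi(z)=\Psi(1/z)$, $\Psi(0)=\alpha\Psi(\rho)$ and $\Psi(1)/\Psi(0)=\sigma$. For $\lambda\in\{0,\rho\}$, reflection in $\mathbb T$ gives
$$\mathcal G(z,\lambda)=\operatorname{artanh}\frac{\Psi(z)}{\Psi(\lambda)},\qquad z\in\mathbb T\setminus\mathcal A.$$
The function $\operatorname{artanh}(\alpha x)-\alpha\operatorname{artanh}x$ is strictly increasing on $[0,\sigma]$. Hence $\mathcal E>0$, and $\mathcal G(\cdot,\rho)-\alpha\mathcal G(\cdot,0)$ has range $[0,\mathcal E]$ on $\mathbb T$, with its maximum at $z=1$.

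*Lower bound.* Fix $\varrho<1$ and put $h=\mathcal G(\infty,1)+\int h_{\xi,1}\,d\nu_1(\xi)$. By (19), $\operatorname{Re}h(z)=\mathcal G(\varrho z,1)\ge0$. For $d=(z-\rho)^n$, (12) and (13) give
$$n\,\mathcal G(\varrho\rho,1)-(N+1)\,\mathcal G(0,1)\le\ln\Gamma(z^{N+1},d)+O(1).$$
Apply Lemma 4(ii), let $n\to\infty$, and then let $\varrho\to1$. The lower limit is at least $\mathcal E$.

*Upper bound.* The measures $\nu_0$ and $\nu_\rho$ are symmetric, and $\Psi$ turns them into Cauchy laws with scales $\Psi(0)$ and $\Psi(\rho)$. The scales have ratio $\alpha$, so $\nu=\alpha\nu_0-\nu_\rho$ is a nonnegative measure of mass $\alpha-1$. Put
$$U_\varrho(z)=\ln|1-\rho z|+\int\ln|1-\varrho\xi z|\,d\nu(\xi).$$
By (19), $U_1$ is continuous on $\overline{\mathbb D}$ and has oscillation $\mathcal E$ there. Moreover, $U_\varrho\to U_1$ uniformly as $\varrho\to1$.

Take any sequence of admissible $d$, and pass to a subsequence whose root distributions converge to a probability measure $\mu$. Form $\tilde d$ by adding $N-n$ roots of modulus at most $\varrho$. Choose them so that their counting measure, divided by $n$, tends to the image of $\mu\times\nu$ under $(\lambda,\xi)\mapsto\varrho\lambda\xi/\rho$. Then, uniformly on $\mathbb T$,
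$$\frac1n\ln|\tilde d(z)|\to\int U_\varrho(\lambda\bar z/\rho)\,d\mu(\lambda).$$
The oscillation of this limit is at most that of $U_\varrho$. Apply Lemmas 3(ii) and 4(i), and let $\varrho\to1$. The upper limit is at most $\mathcal E$. $\Box$

For $\Omega=[0,0.99]$, (18) gives $\alpha_c\approx2.68$, while the delay-line threshold is $199$. At $N=3n$, the filter (15) has a loss tending to $1$. A delay line of the same order has a worst-case loss of $e^{(\mathcal E+o(1))n}$, with $e^{\mathcal E}\approx50$.

## V. Conclusion

This note has determined the filter order that output-feedback PI needs in order to match the robustness of LQG control. The critical order is the plant order times the mean of the group-delay envelope of the possible Kalman poles. Below it, every filter gives an exponentially small margin on some plant. Above it, an explicit filter and a minimum-norm gain recover the LQG margin. The behavior exactly at the threshold, the sharp threshold for arbitrary stabilizing gains, and learning from noisy data remain open.
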